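# Optimal Tests for the Sub-type of Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

A rare class can be hard to predict because it is unlikely at every covariate value, or because it is well separated but scattered over more regions than the data cover. Singh and Khim (2022) formalized the first situation as Uniform Class Imbalance (UCI) and asked how such sub-types of imbalance can be distinguished. We determine how many minority examples this takes. We first show that distinguishing UCI of degree $r$ from the existence of a good classifier on $s$ cells takes $\Theta(\sqrt s+rs/\log(e+r^2s))$ minority examples, whereas learning such a classifier takes $\Omega(s)$. The same testing rate holds for Hölder regression functions. We then find the exact threshold. If $r\to0$, $r=s^{-o(1)}$, the prevalence is $o(r)$, and the good classifier has recall $\varepsilon$, the optimal testing error drops from $1$ to $0$ at
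$$\frac{\operatorname{arcosh}^2(\varepsilon^{-1/2})}{\varepsilon}\cdot\frac{rs}{\log s}$$
minority examples. Our tests control the probability of falsely rejecting UCI without any assumption on the covariate distribution or on smoothness.

## 1 Introduction

When a classifier for a rare class performs badly, there are two very different explanations. The rare class may be unlikely everywhere, so that no classifier is precise and better features are needed. Alternatively, it may occupy many small regions of its own, most of which the training set has missed. Then the features are adequate and more examples are needed. The two situations can produce the same class proportions and the same poor test scores.

Singh and Khim (2022) call the first situation Uniform Class Imbalance (UCI): the regression function is bounded by a small number $r$. They showed that the right tuning of a nearest neighbor classifier depends on whether UCI holds. The first open problem in their conclusions is how to distinguish sub-types of imbalance from data. Such a diagnosis is most useful before there are enough data to learn a good classifier. We know of no result that determines when it becomes possible.

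This paper makes two main contributions. First, in Section 4, we find the number of minority examples needed, up to constant factors. If a good classifier would occupy $s$ cells of the feature space, this number is $\sqrt s+rs/\log(e+r^2s)$. Severe imbalance thus makes diagnosis cheaper than learning, by as much as a square root. The same test can decide whether the Bayes-optimal $F_1$ score is of order $r$ or of order one, and the rate remains optimal in the Hölder model of Singh and Khim.

Second, in Section 5, we show that the problem has a sharp threshold and compute its constant. This result also covers fixed $r$. The usual polynomial approximation arguments for rates of the form $s/\log s$ lose constant factors. We instead work with entire functions of exponential type in the square root of a cell's mass, for which the upper and lower bounds meet.

## 2 Related Work

We discuss first the theory of imbalanced classification, and then the work on large alphabets from which our methods descend.

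### 2.1 Theory of Imbalanced Classification

Most guarantees concern learning a classifier. They include rates for the $F$-score and related measures (Chzhen, 2019; Della Vecchia, 2026), for Neyman–Pearson classification (Kalan and Kpotufe, 2024), and for balanced risk in terms of the minority sample size (Chatterji et al., 2022; Aghbalou et al., 2023). These results do not address how to identify the sub-type.

In applied work, Weiss (2004) separates several kinds of rarity, and Napierala and Stefanowski (2016) diagnose datasets from the labels of the neighbors of minority examples. Our first test adds a bias correction to a statistic of this kind. Kong and Valiant (2018) showed that attainable performance can be estimated with fewer examples than learning requires, for linear models under distributional assumptions.

### 2.2 Testing and Estimation on Large Alphabets

Rates of order $\sqrt s$ arise from collision counts (Goldreich and Ron, 2000; Paninski, 2008). Rates of order $s/\log s$ arise in estimating support size and distances (Valiant and Valiant, 2011; Jiao et al., 2018; Wu and Yang, 2019). Canonne et al. (2022) interpolate between these rates for tolerant identity testing, and Bhattacharya and Valiant (2015) study closeness testing with unequal sample sizes. UCI is a one-sided bound on a likelihood ratio. Violations of such bounds have been tested and estimated in differential privacy (Gilbert and McMillan, 2018; Liu and Oh, 2019). To our knowledge, these works give neither our dependence on $r$ nor an exact constant for a rate of the form $s/\log s$.

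The closest in method is Wu and Yang (2019). We take from them the use of Chebyshev extrapolation, and our sharp lower bound uses a support-size instance. Comparing two mixtures with matched moments is the method of Lepski et al. (1999). Orlitsky et al. (2016) used Bessel-type smoothing of Poisson functionals, and Polyanskiy and Wu (2019) used complex analysis for related problems. The formula behind Lemma 11 is a damped version of a classical interpolation formula for functions of exponential type (see Boas, 1954).

## 3 Setup and Notation

Let $(X,Y)\sim P$ with $Y\in\{0,1\}$, regression function $\eta(x)=\mathbb P[Y=1\mid X=x]$, and prevalence $q=\mathbb P[Y=1]$. A stochastic classifier is a map $f:\mathcal X\to[0,1]$, with $\mathrm{TP}=\mathbb E[Yf(X)]$ and $\mathrm{FP}=\mathbb E[(1-Y)f(X)]$. Its recall, precision and $F_1$ score are
$$\frac{\mathrm{TP}}q,\qquad\frac{\mathrm{TP}}{\mathrm{TP}+\mathrm{FP}},\qquad F(f)=\frac{2\,\mathrm{TP}}{q+\mathrm{TP}+\mathrm{FP}}.$$
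Let $F^*=\sup_fF(f)$. All distributions under comparison have the same known prevalence $q$.

Fix a countably infinite measurable partition of $\mathcal X$ into nonempty *cells*, such as categories or cubes. Our upper bounds also apply to finite partitions.

**Definition 1 (Sub-types of Imbalance).** The class $\mathcal U(r)$ consists of the distributions with $\eta(X)\le r$ almost surely, that is, with UCI of degree at most $r$. The class $\mathcal S(s,\varepsilon,p)$ consists of the distributions for which some union of at most $s$ cells has recall at least $\varepsilon$ and precision at least $p$.

Nothing is assumed about the distribution outside those cells, and their identity is unknown.

We observe a Poisson number of independent examples with mean $n$, so $m=nq$ is the expected number of minority examples. The Poisson sample size is only a convenience: either sampling model can simulate the other with $(1+o(1))n$ examples and failure probability $o(1)$.

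**Definition 2 (Minority Sample Complexity).** Let $\mathrm{Err}_m(\mathcal P_0,\mathcal P_1)$ be the infimum, over tests, of the sum of the worst-case error probabilities on $\mathcal P_0$ and $\mathcal P_1$. Let $m^*(\mathcal P_0,\mathcal P_1)=\inf\{m:\mathrm{Err}_m\le1/2\}$.

Since examples can be discarded at random, $\mathrm{Err}_m$ is nonincreasing in $m$.

Cell $i$ contains $A_i$ minority and $B_i$ majority examples. These are independent Poisson variables with means $a_i$ and $b_i$, and $\sum_ia_i=m$. We write
$$N_i=A_i+B_i,\qquad z_i=a_i+b_i,\qquad\eta_i=a_i/z_i,\qquad\rho=r/(1-r),$$
and ignore cells of mass zero. Under $\mathcal U(r)$, every cell has $\eta_i\le r$, or equivalently $a_i\le\rho b_i$. Finally, $(A)_k=A(A-1)\cdots(A-k+1)$ and $\mathrm{poi}_j(b)=e^{-b}b^j/j!$. Logarithms are natural, and positive constants $c,C$ may change between occurrences.

## 4 Distinguishing Sub-types Without Learning

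As a benchmark, we record the cost of learning a good classifier.

**Proposition 3.** *Let $\varepsilon,p\in(0,1)$. For every learning rule $\hat f$, there is a distribution in $\mathcal S(s,\varepsilon,p)$ with*
$$\mathbb E F(\hat f)\le\frac{2m}s+\frac{2q}{1-q}.$$

For a rare class, a constant $F_1$ score therefore requires $\Omega(s)$ minority examples.

### 4.1 The Optimal Rate

Under $\mathcal U(r)$, no classifier has precision above $r$. Thus $\mathcal U(r)$ is contained in $\mathcal F(r)=\{P:F^*\le2r\}$. Our first main result holds for both null hypotheses.

**Theorem 4.** *Fix $\varepsilon,p\in(0,1)$, and write $\mathcal S=\mathcal S(s,\varepsilon,p)$ and*
$$\Lambda(r,s)=\sqrt s+\frac{rs}{\log(e+r^2s)}.$$
*There are constants $c,C,s_0>0$, depending only on $\varepsilon$ and $p$, such that for all $s\ge s_0$, $r\le c$ and $q\le cr$,*
$$c\,\Lambda(r,s)\le m^*(\mathcal U(r),\mathcal S)\le m^*(\mathcal F(r),\mathcal S)\le C\,\Lambda(r,s).$$
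*The upper bound does not require $q\le cr$.*

Suppose $q$ is a small constant multiple of $r$. Then diagnosis requires about $s/\log(e+r^2s)$ examples *in total*, of which only about $\sqrt s$ need to come from the minority. Learning requires order $s$ examples from the minority alone.

We now describe the test. For $\delta\in(0,1)$ and an entire function $g$, define
$$\phi(w)=\frac1\delta\int_{1-\delta}^1\cos(\xi w)\,d\xi,\qquad\hat g(N)=\frac{d^N}{dz^N}\Big[e^{(1-\delta)z}g(z)\Big]_{z=0}.\tag{1}$$
Take $\delta=1/2$, $\sigma^2=\log(e+mr)$ and $g(z)=(1-\phi(\sigma\sqrt z))/z$, which is entire because $\phi$ is even and $\phi(0)=1$. The test rejects the null when
$$T=\sum_{i:A_i\ge2}A_i(A_i-1)\left[\frac1{N_i-1}+\hat g(N_i-2)\right]\tag{2}$$
exceeds $C_0(1+mr)$, for a universal constant $C_0$. It does not use $s$, $\varepsilon$ or $p$.

The first weight in (2) gives the expected leave-one-out number of true positives of the rule that copies the label of a random example in the same cell. This is a cell version of the nearest neighbor rule. The second weight corrects for sparsely sampled cells and yields the logarithmic gain.

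### 4.2 Hölder Regression Functions

Theorem 4 applies to the smoothness and dense-covariate assumptions used by Singh and Khim.

**Corollary 5 (Hölder Case).** *Let $\mathcal X=[0,1]^d$ and $\alpha\in(0,1]$, and suppose $X$ has an unknown density bounded below by $1/2$. Consider the following hypotheses.*

- *Null: $\eta=r\zeta$ for an $(\alpha,L)$-Hölder function $\zeta:\mathcal X\to[0,1]$.*
- *Alternative: $\eta$ is $(\alpha,L)$-Hölder and $F^*\ge1/2$.*

*Put $s=qL^{d/\alpha}$. If $s\ge s_0$, $r\le c$ and $q\le cr$, then $m^*\asymp\Lambda(r,s)$. All constants depend only on $\alpha$ and $d$.*

## 5 The Exact Threshold

To state the sharp result also for fixed $r$, we measure departure from UCI directly.

**Definition 6 (Far from UCI).** The class $\mathcal D(r,s,\varepsilon)$ consists of the distributions for which some union of at most $s$ cells satisfies $\mathrm{TP}-\rho\,\mathrm{FP}\ge\varepsilon q$.

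For such a distribution, at least a fraction $\varepsilon$ of the minority mass must be deleted before those cells all satisfy $\eta_i\le r$.

**Theorem 7.** *Fix $\varepsilon,\tau\in(0,1)$. Let $s\to\infty$, allowing $r\in(0,1/2]$ and $q$ to depend on $s$. Put*
$$\theta_\varepsilon=\operatorname{arcosh}(\varepsilon^{-1/2}),\qquad m_0=\frac{\theta_\varepsilon^2}{\varepsilon}\cdot\frac r{1-r}\cdot\frac s{\log s}.$$

*(a) If $r=s^{-o(1)}$ and $m\ge(1+\tau)m_0$, then $\mathrm{Err}_m(\mathcal U(r),\mathcal D(r,s,\varepsilon))\to0$.*

*(b) There is $c=c(\varepsilon,\tau)>0$ such that, if $q\le cr$ and $m\le(1-\tau)m_0$, then $\mathrm{Err}_m(\mathcal U(r),\mathcal S(s,\varepsilon,1))\to1$.*

Since $\mathcal S(s,\varepsilon,1)\subseteq\mathcal D(r,s,\varepsilon)$, the two parts match. Below the threshold, UCI cannot be distinguished even from problems in which a fraction $\varepsilon$ of the minority can be found with no false positives.

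**Corollary 8.** *Fix $\varepsilon\in(0,1)$ and $p\in(0,1]$. If $r\to0$, $r=s^{-o(1)}$ and $q=o(r)$, then*
$$m^*(\mathcal U(r),\mathcal S(s,\varepsilon,p))=(1+o(1))\,\frac{\theta_\varepsilon^2}{\varepsilon}\cdot\frac{rs}{\log s}.$$

This follows from the continuity of $\theta_\varepsilon^2/\varepsilon$ and the inclusions
$$\mathcal S(s,\varepsilon,1)\subseteq\mathcal S(s,\varepsilon,p)\subseteq\mathcal D\big(r,s,\varepsilon(1-\rho/p)\big).$$
The constant does not depend on the precision. For recall $0.9$, $0.5$ and $0.1$, it is about $0.12$, $1.55$ and $33$, respectively.

We outline where it comes from, leaving the proofs to Appendices A and B. A function that oscillates at frequency $\sigma$ in the square root of a Poisson mean can be estimated with variance about $e^{\sigma^2/4}$. With $s^{1-o(1)}$ informative cells, we can therefore afford $\sigma\approx2\sqrt{\log s}$. The relevant function of a cell is
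$$\cos^2\!\Big(\frac\sigma2\sqrt{b-a/\rho}\Big).$$
It is nonnegative, is at most $1$ under UCI, and becomes a squared hyperbolic cosine when UCI fails. Suppose $s$ cells have $b=0$ and $a=\varepsilon m/s$. Their contribution to the minority-weighted average of this function is $\varepsilon\cosh^2\sqrt{\varepsilon m\log s/(\rho s)}$, which equals $1$ exactly at $m=m_0$.

**Discussion.** Theorem 7 also bears on optimality beyond accuracy. Singh and Khim (2022, Theorem 3) show that a confusion matrix measure is optimized by thresholding $\eta$. Suppose the threshold is $r\le1/2$, and condition on the region where a given classifier predicts $0$. The null hypothesis then says that the classifier has left out no region above the threshold, and $m$ becomes its expected number of false negatives. Theorem 7 gives the number of false negatives one must observe to detect this form of suboptimality.

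## 6 Conclusions

Sub-types of class imbalance can be distinguished well before a useful classifier can be learned. We found the required number of minority examples up to constants for all small $r$, and to first order when $r=s^{-o(1)}$ and $q=o(r)$.

Several questions remain. We do not determine the exact constant when $r$ is polynomially small or $q/r$ is fixed, or the rate when the recall $\varepsilon$ vanishes. Our tests take the partition as given, which in the Hölder case requires the smoothness parameters. The test behind Theorem 7 is designed for asymptotic optimality, and we make no claim about its performance at moderate sample sizes.

## References

- A. Aghbalou, F. Portier and A. Sabourin (2023). Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826.
- B. Bhattacharya and G. Valiant (2015). Testing closeness with unequal sized samples. *NeurIPS*.
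- R. P. Boas (1954). *Entire Functions*. Academic Press.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- C. Canonne, A. Jain, G. Kamath and J. Li (2022). The price of tolerance in distribution testing. *COLT*.
- N. Chatterji, S. Haque and T. Hashimoto (2022). Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094.
- E. Chzhen (2019). Optimal rates for F-score binary classification. arXiv:1905.04039.
- A. Della Vecchia (2026). Post-processing guarantees for classification under linear-fractional performance metrics. arXiv:2612.30340.
- A. Gilbert and A. McMillan (2018). Property testing for differential privacy. *Allerton*.
- O. Goldreich and D. Ron (2000). On testing expansion in bounded-degree graphs. *ECCC*.
- J. Jiao, Y. Han and T. Weissman (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*.
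- M. Kalan and S. Kpotufe (2024). Distribution-free rates in Neyman–Pearson classification. arXiv:2402.09560.
- W. Kong and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*.
- X. Liu and S. Oh (2019). Minimax optimal estimation of approximate differential privacy on neighboring databases. *NeurIPS*.
- K. Napierala and J. Stefanowski (2016). Types of minority class examples and their influence on learning classifiers from imbalanced data. *J. Intell. Inf. Syst.*
- A. Orlitsky, A. T. Suresh and Y. Wu (2016). Optimal prediction of the number of unseen species. *PNAS*.
- L. Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*.
- Y. Polyanskiy and Y. Wu (2019). Dualizing Le Cam's method, with applications to estimating the unseens. arXiv:1902.05616.
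- S. Singh and J. Khim (2022). Optimal binary classification beyond accuracy. *NeurIPS*. arXiv:2107.01777.
- G. Valiant and P. Valiant (2011). Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.
- G. Weiss (2004). Mining with rarity: a unifying framework. *SIGKDD Explorations*.
- Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*

## Appendix A: Upper Bounds

We begin with two estimation lemmas, one for sparsely sampled cells and one for heavily sampled cells. We omit the cell index when discussing a single cell.

**Lemma 9.** *Suppose $g$ is entire and $|g(w^2)|\le Me^{\sigma|\operatorname{Im}w|}$ for all $w\in\mathbb C$. Then $\hat g$ from (1) satisfies*
$$\mathbb E[(A)_k\,\hat g(N-k)]=a^ke^{-\delta z}g(z),\qquad|\hat g(N)|\le eM\sqrt{N+1}\;e^{-\delta N}e^{\sigma^2/(8(1-\delta))},$$
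*where the product is read as zero if $A<k$.*

*Proof.* The Poisson shift identity gives $\mathbb E[(A)_k\hat g(N-k)]=a^k\mathbb E\hat g(N)$. Taylor's formula gives $\mathbb E\hat g(N)=e^{-z}e^{(1-\delta)z}g(z)$.

The bound is immediate for $N=0$. For $N\ge1$, on the circle $|z|=N$ write $z=w^2$ and $y=|\operatorname{Im}w|$. Then $\operatorname{Re}z=N-2y^2$, so Cauchy's estimate gives
$$|\hat g(N)|\le N!\,N^{-N}Me^{(1-\delta)N}\max_{y\ge0}e^{\sigma y-2(1-\delta)y^2}.$$
Now maximize over $y$ and use $N!\le e\sqrt N(N/e)^N$. ∎

**Lemma 10.** *For $J\ge1$, let $V_J=\sum_{i:A_i>J}(A_i)_{J+1}/(N_i-1)_J$. Then*
$$\mathbb EV_J=\sum_ia_i\eta_i^J\,\mathbb P[N_i\ge J],\qquad\operatorname{Var}V_J\le2(J+1)^2\,\mathbb EV_J.$$

*Proof.* Let $v(A,B)$ be the contribution of one cell. Put $R_k=(A)_k/(N)_k$, with $R_k=0$ if $A<k$. Given $N$, the count $A$ is binomial, so $\mathbb ER_k=\eta^k\mathbb P[N\ge k]$. The shift identity gives $\mathbb Ev=a\mathbb ER_J$, which proves the first formula.

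We have $v(A+1,B)=(A+1)R_J$ and $(A-J)R_J\le v(A,B)\le AR_J$. Also $|v(A,B+1)-v(A,B)|=JR_{J+1}$. The Poisson Poincaré inequality (see Boucheron et al., 2013) states that
$$\operatorname{Var}v\le a\,\mathbb E[v(A+1,B)-v(A,B)]^2+b\,\mathbb E[v(A,B+1)-v(A,B)]^2.$$
Since $R_k\le1$, this is at most $(J+1)^2a\mathbb ER_J+J^2b\mathbb ER_{J+1}$. Use $b\eta\le a$ and sum over the independent cells. ∎

We will use three properties of $\phi$.

1. On the real line, $|\phi|\le1$, $\phi(w)<1$ for $w\ne0$, and $\phi(w)\to0$ as $|w|\to\infty$.
2. There is $w_0>0$ such that $1-\phi(w)\ge(1-\delta)^2w^2/2$ for $0\le w\le w_0$. This follows by Taylor expansion.
3. For complex $w$, both $|\phi(w)|$ and $|(1-\phi(w))/w^2|$ are at most $e^{|\operatorname{Im}w|}$. The second bound follows from $(1-\cos w)/w^2=\int_0^1(1-t)\cos(tw)\,dt$.

### A.1 Upper Bound in Theorem 4

Write (2) as $T=V_1+U$. By Lemmas 9 and 10,
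$$\mathbb ET=\sum_ia_i\eta_i\gamma(z_i),\qquad\gamma(z)=1-e^{-z}+e^{-z/2}\big(1-\phi(\sigma\sqrt z)\big).$$
Properties 1 and 2 give $c\min\{1,\sigma^2z\}\le\gamma(z)\le3$.

By Lemma 9, the square of a cell's contribution to $U$ is at most $Ce^{\sigma^2}(A)_2/(N-1)$. Hence $\operatorname{Var}U\le Ce^{\sigma^2}\mathbb EV_1$. Since $\mathbb EU\ge0$ and $e^{\sigma^2}=e+mr$, every distribution satisfies
$$\operatorname{Var}T\le C(1+mr)\,\mathbb ET.\tag{3}$$

**Under the null.** The stochastic classifier that predicts $1$ with probability $\eta_i$ on cell $i$ has $F_1$ score $\sum_ia_i\eta_i/m$. Under $\mathcal F(r)$, therefore, $\mathbb ET\le6mr$. By (3) and Chebyshev's inequality, the rejection probability is $O(C_0^{-2})$.

**Under the alternative.** Consider the at most $s$ cells in Definition 1. Those with $\eta_i<p/2$ carry at most half of their total minority mean. Those with $a_i<\varepsilon m/(4s)$ carry at most $\varepsilon m/4$. The remaining cells carry at least $\varepsilon m/4$, so
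$$\mathbb ET\ge c\,m\min\{1,\sigma^2m/s\},$$
with $c=c(\varepsilon,p)$.

If $m\ge\sqrt s$, then $\sigma^2\ge\frac12\log(e+r^2s)$. Thus, for sufficiently small $r$ and sufficiently large $C$, the condition $m\ge C\Lambda(r,s)$ implies $\mathbb ET\ge2C_0(1+mr)$. By (3), the acceptance probability is $O(C_0^{-1})$. Choosing $C_0$ large completes the proof. ∎

### A.2 Proof of Theorem 7(a)

By monotonicity, assume $m=(1+\tau)m_0$. Then $\log m\sim\log s$ and $r=m^{-o(1)}$. Since $\varepsilon\cosh^2\theta_\varepsilon=1$, we can fix $\delta\in(0,1/4)$ so small that
$$\kappa:=(1-\delta)^2(1-3\delta)\,\varepsilon\cosh^2\!\Big((1-\delta)^2\sqrt{(1-3\delta)(1+\tau)}\,\theta_\varepsilon\Big)>1+2\delta.$$
Put $\beta=\delta\varepsilon/2$ and $H=8/(\delta\varepsilon)$. Fix an integer $J_0$ with $\delta\varepsilon(1+\beta)^{J_0}\ge6$, and fix $z_0$ such that a Poisson variable of mean $z_0$ is at least $J_0$ with probability at least $1/2$.

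**The statistic.** Let $\sigma^2=4(1-\delta)^2\log m$. Let $J$ be a large integer, chosen below independently of $s$, and let $\mathrm{Ch}_J$ be the Chebyshev polynomial of the first kind. Define
$$W(a,z)=\phi(\sigma\sqrt z/J)+\frac ar\cdot\frac{1-\phi(\sigma\sqrt z/J)}z,\qquad\Psi(a,z)=e^{-\delta z}\,\frac{1+\mathrm{Ch}_J(W(a,z))}2.$$
We always have $W\ge-1$, so $\Psi\ge0$. If $a\le rz$, then also $W\le1$, so $\Psi\le1$.

Expand $\Psi=e^{-\delta z}\sum_{j=0}^Ja^jg_j(z)$. By Property 3, each $g_j$ is entire and satisfies
$$|g_j(w^2)|\le C_J(\sigma^2/r)^Je^{\sigma|\operatorname{Im}w|}.$$
By Lemma 9, the statistic
$$U=\sum_i\sum_{j=0}^J(A_i)_{j+1}\,\hat g_j(N_i-j-1)$$
has mean $\sum_ia_i\Psi(a_i,z_i)$.

A cell contributes to $U$ only if $A_i\ge1$. Its contribution has absolute value at most $C_{J,\delta}(\sigma^2/r)^Jm^{(1-\delta)/2}$, because the factor $e^{-\delta N}$ in Lemma 9 absorbs all powers of $N$. Since $\sum_i\mathbb P[A_i\ge1]\le m$, uniformly over all distributions,
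$$\operatorname{Var}U\le C_{J,\delta}(\sigma^2/r)^{2J}m^{2-\delta}=o(m^2).\tag{4}$$

We reject if $U>(1+\delta)m$ or $V_{J_0}>2mr^{J_0}$. Under the null, $\mathbb EU\le m$ and $\mathbb EV_{J_0}\le mr^{J_0}$. As $mr^{J_0}\to\infty$, (4) and Lemma 10 show that the rejection probability tends to zero.

**Reduction to sparsely sampled cells.** Under the alternative, put $v_i=a_i/r-z_i$, so that $\rho v_i=a_i-\rho b_i\le a_i$. Some set of at most $s$ cells has $\sum\rho v_i\ge\varepsilon m$. Discard from it the cells with $\rho v_i<\delta\varepsilon a_i$, which reduces the sum by at most $\delta\varepsilon m$. Each remaining cell has $z_i\le a_i/r$, and hence
$$\frac{\eta_i}r-1=\frac{v_i}{z_i}\ge\frac{\delta\varepsilon r}\rho\ge\beta.$$

If the remaining cells with $z_i>z_0$ have total minority mean at least $\delta\varepsilon m$, then $\mathbb EV_{J_0}\ge3mr^{J_0}$. The test then rejects with probability tending to one, by Lemma 10. Otherwise, discard these cells too. This leaves a set $S$ of at most $s$ cells, all with $z_i\le z_0$, such that $\sum_S\rho v_i\ge(1-2\delta)\varepsilon m$.

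**A pointwise bound.** We claim that, for a sufficiently large fixed $J$ and all large $s$, every cell in $S$ satisfies
$$\Psi(a_i,z_i)\ge(1-\delta)^2\min\Big\{H,\ \cosh^2\!\big((1-\delta)\sigma\sqrt{v_i}/2\big)\Big\}.\tag{5}$$
Write $w=\sigma\sqrt{z_i}/J$, so that $W=1+(v_i/z_i)(1-\phi(w))$.

If $w>w_0$, then $W\ge1+\beta c_0$, where $c_0=\inf_{w\ge w_0}(1-\phi(w))>0$. Thus $\Psi\ge e^{-z_0}\mathrm{Ch}_J(1+\beta c_0)/2$, which exceeds $H$ for large $J$.

If $w\le w_0$, then $z_i\le J^2w_0^2/\sigma^2\to0$, so eventually $e^{-\delta z_i}\ge1-\delta$. By Property 2, $W\ge1+y^2/(2J^2)$ with $y=(1-\delta)\sigma\sqrt{v_i}$. The functions $y\mapsto\mathrm{Ch}_J(1+y^2/(2J^2))$ are increasing on $[0,\infty)$ and converge locally uniformly to $\cosh y$. Hence, for large $J$ and all $y\ge0$,
$$\frac{1+\mathrm{Ch}_J(1+y^2/(2J^2))}2\ge(1-\delta)\min\{H,\cosh^2(y/2)\}.$$
This proves (5).

**Summing over cells.** If the cells where the minimum in (5) equals $H$ have $\sum\rho v_i\ge\delta\varepsilon m$, then $\mathbb EU\ge2m$.

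Otherwise, the other cells of $S$ have $\sum\rho v_i\ge(1-3\delta)\varepsilon m$. The function $v\mapsto v\cosh^2(c\sqrt v)$ vanishes at zero and has nonnegative Taylor coefficients, so it is increasing and convex. Pad the list of these cells with zeros to length $s$. Using $a_i\ge\rho v_i$ and Jensen's inequality gives
$$\mathbb EU\ge(1-\delta)^2(1-3\delta)\,\varepsilon m\cosh^2\!\left((1-\delta)^2\sqrt{\frac{(1-3\delta)\varepsilon m\log m}{\rho s}}\right)=(\kappa+o(1))m.$$
In both cases, (4) shows that the test rejects with probability tending to one, uniformly over the alternative. ∎

## Appendix B: Lower Bounds

Both lower bounds imitate a cell with no majority mass by a signed combination of cells with positive majority mass. The exponent $\sigma^2/8$ below matches the one in Lemma 9, which is why the threshold is exact.

**Lemma 11.** *Fix $\theta>0$ and $\delta\in(0,1)$. For every $\sigma\ge1$, there is a signed measure $\omega$ on $[\theta^2/\sigma^2,\infty)$ with*
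$$\int d\omega=1,\qquad\int b\,d\omega=0,\qquad\int d\omega_+\le\cosh^2(\theta/2),\qquad\int b^2\,d|\omega|\le C\sigma^{-4},$$
*and*
$$\sum_{j\ge0}(j+1)^2\left|\int\mathrm{poi}_j\,d\omega-\mathrm{poi}_j(0)\right|\le Ce^{-(1-\delta)^2\sigma^2/8}.\tag{6}$$
*Here $C$ depends only on $\theta$ and $\delta$.*

*Proof.* Define
$$\chi(w)=\Big(\frac{\sin(\delta w/4)}{\delta w/4}\Big)^4,\qquad\Phi(w)=\frac{\theta\sinh\theta}{\chi(i\theta)}\cdot\frac{\chi(w)}{(w^2+\theta^2)\sin w},\qquad b(w)=\frac{w^2+\theta^2}{\sigma^2}.$$
The function $\Phi$ has residue $-1/2$ at each of $\pm i\theta$. At $k\pi$, for $k\in\mathbb Z$, its residue is
$$c_k=(-1)^k\frac{\theta\sinh\theta}{\theta^2+k^2\pi^2}\cdot\frac{\chi(k\pi)}{\chi(i\theta)}.$$
Let $\omega=\sum_kc_k\,\mathrm{Dirac}_{b(k\pi)}$. Since $|c_k|=O((1+|k|)^{-6})$, the second-moment bound holds. Since $0\le\chi(k\pi)\le1\le\chi(i\theta)$, the identity $\sum_{l\in\mathbb Z}(y^2+l^2\pi^2)^{-1}=\coth(y)/y$ gives
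$$\int d\omega_+\le\sum_{k\text{ even}}\frac{\theta\sinh\theta}{\theta^2+k^2\pi^2}=\cosh^2(\theta/2).$$

Let $G(b)$ be $1$, $b$ or $\mathrm{poi}_j(b)$, and let $y\ge2\theta+1$. Apply the residue theorem to $G(b(w))\Phi(w)$ on the rectangle $|\operatorname{Re}w|\le(l+\frac12)\pi$, $|\operatorname{Im}w|\le y$. As $l\to\infty$, the vertical sides contribute nothing, because $G(b(w))=O(1+|w|^2)$ in the strip and $\Phi=O(|w|^{-6})$ on those sides. On the horizontal sides, $|\Phi(w)|\le Ce^{-(1-\delta)y}|w|^{-6}$. Therefore
$$\Big|\int G\,d\omega-G(0)\Big|\le Ce^{-(1-\delta)y}\int_{|\operatorname{Im}w|=y}|G(b(w))|\,|w|^{-6}\,|dw|.\tag{7}$$
For $G=1$ and $G=b$, letting $y\to\infty$ proves the two identities.

On the horizontal sides, $|b(w)|-\operatorname{Re}b(w)\le2y^2/\sigma^2$. Hence, with $b=b(w)$,
$$\sum_j(j+1)^2|\mathrm{poi}_j(b)|=e^{|b|-\operatorname{Re}b}(|b|^2+3|b|+1)\le C|w|^4e^{2y^2/\sigma^2}.$$
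By (7), the left side of (6) is at most $Ce^{2y^2/\sigma^2-(1-\delta)y}$. Take $y=(1-\delta)\sigma^2/4$. If this is below $2\theta+1$, then $\sigma$ is bounded, and taking $y=2\theta+1$ proves (6) after enlarging $C$. ∎

Our constructions draw the cell means at random and place each cell's mass at one point. The next lemma corrects their totals to give probability distributions of prevalence exactly $q$.

**Lemma 12.** *Let $r\le1/2$, $q\le\rho/4$ and $n\ge1$. Consider two priors on $(a_i,b_i)_{i\le K}$, with totals $\mathsf a=\sum a_i$ and $\mathsf b=\sum b_i$. Suppose the following hold.*

1. *Under the first prior, $a_i\le\rho b_i$ for every $i$.*
2. *Under the second prior, with probability at least $1-\xi$, some set of at most $s$ cells has $\sum a_i\ge\varepsilon m$ and $\sum a_i\ge p\sum z_i$.*
3. *The two marginal laws of the counts are within $\xi$ in total variation.*
4. *For some $\bar a\le m$ and $\bar b\le n/4$, both priors satisfy*
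$$\mathbb E|\mathsf a-\bar a|\le\xi\min\{m-\bar a,\sqrt{m-\bar a}\},\qquad\mathbb E|\mathsf b-\bar b|\le\xi\sqrt n.$$

*Then $\mathrm{Err}_m(\mathcal U(r),\mathcal S(s,\varepsilon,p))\ge1-C\xi$, for a universal constant $C$.*

*Proof.* Give one further cell the means $(m-\mathsf a,\ n-m-\mathsf b)$. By Markov's inequality, with probability at least $1-5\xi$, the first mean is nonnegative and the second is at least $n/4$. This cell then satisfies $a\le\rho b$, and dividing all means by $n$ gives a distribution of prevalence $q$.

Poisson laws with means $\lambda$ and $\lambda'$ are within $|\lambda-\lambda'|/\sqrt\lambda$ in total variation. Replacing the extra cell's means by the constants $(m-\bar a,\ n-m-\bar b)$ thus changes each mixture by $O(\xi)$. After this replacement, the mixtures are within $\xi$. Conditioning each prior to lie in its hypothesis costs another $O(\xi)$. Finally, the sum of the errors of any test is at least one minus the total variation distance between the mixtures. ∎

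### B.1 Proof of Theorem 7(b)

Assume $m=(1-\tau)m_0$. Choose $\varepsilon'\in(\varepsilon,1)$ and $\delta>0$ such that
$$(1-\delta)^2\theta_{\varepsilon'}^2>(1-\tau)\theta_\varepsilon^2.\tag{8}$$
Use $K=\lfloor s/\varepsilon\rfloor$ cells, each with $a_i=m/K$. Put
$$b_*=\frac m{K\rho}\sim\frac{(1-\tau)\theta_\varepsilon^2}{\log s}.$$
Apply Lemma 11 with $\theta=2\theta_{\varepsilon'}$ and $\sigma^2=\theta^2/b_*$. Let $w=\int d\omega_+\le1/\varepsilon'$, and define
$$\nu_0=\omega_+/w,\qquad\nu_1=(\mathrm{Dirac}_0+\omega_-)/w.$$
These are probability measures with equal means.

Let $\nu_*$ give each integer $l\ge1$ probability proportional to $l^{-7/2}$. Under hypothesis $t\in\{0,1\}$, draw the $b_i$ independently from $(1-\sigma^{-4})\nu_t+\sigma^{-4}\nu_*$.

For large $s$, the first prior has $b_i\ge b_*=a_i/\rho$ for every $i$. Under the second, $b_i=0$ with probability at least $\varepsilon'-o(1)$. With probability tending to one, there are then $s$ cells with precision $1$ and recall $s/K\ge\varepsilon$.

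The minority counts have the same law under both priors and are independent of the majority counts. Let $Q_t$ be the law of one majority count. The component $\nu_*$ and Stirling's formula give $Q_0(j)\ge c\sigma^{-4}(j+1)^{-4}$ for all $j\ge0$. By (6) and (8),
$$\chi^2(Q_1\|Q_0)\le C\sigma^4\Big(\sum_j(j+1)^2|Q_1(j)-Q_0(j)|\Big)^2\le C\sigma^4e^{-(1-\delta)^2\sigma^2/4}=o(1/s).$$
Since $1+\chi^2$ is multiplicative over products, the two laws of all counts are within $o(1)$ in total variation.

It remains to check the totals. We have $\mathsf a=m$. The total $\mathsf b$ has the same mean under both priors, and this mean is at most $CKb_*=Cnq/\rho\le n/4$ when $q/r$ is small enough. Its variance is at most $CKb_*^2=o(n)$, and $n\ge Kb_*\to\infty$. Lemma 12 applies with $p=1$ and $\xi=o(1)$, uniformly in $r$ and $q$. ∎

### B.2 Lower Bound in Theorem 4

If $r>s^{-2/5}$, then $\Lambda(r,s)\asymp rs/\log s$, and Theorem 7(b) with $\tau=1/2$ suffices. Assume therefore that $r\le s^{-2/5}$.

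Put $\ell=\log(e+r^2s)$ and $m=c_1\max\{\sqrt s,\ rs/\ell\}$, for a small constant $c_1$. Then $m\to\infty$ and $m\le s^{3/5}$. We construct priors under which cells with at most one minority example look essentially the same, cells with two look nearly the same, and cells with three are unlikely to occur.

**The priors.** For $0<u<v\le1$, define the signed measure
$$\lambda_{u,v}=\frac{\mathrm{Dirac}_0}{uv}-\frac{e^u\,\mathrm{Dirac}_u}{u(v-u)}+\frac{e^v\,\mathrm{Dirac}_v}{v(v-u)}.$$
Direct calculation gives $\int\mathrm{poi}_0\,d\lambda_{u,v}=0$ and
$$\int\mathrm{poi}_j\,d\lambda_{u,v}=\frac{v^{j-1}-u^{j-1}}{j!\,(v-u)}\qquad(j\ge1).\tag{9}$$
This equals $0$ for $j=1$ and $1/2$ for $j=2$, and its sum over $j\ge3$ is $O(v)$.

For a large constant $M$, set
$$h=m/s,\qquad b_0=h(1-p)/p,\qquad b_*=2Mh/\rho,\qquad\varepsilon'=(1+\varepsilon)/2.$$
If $\sqrt s\ge rs/\ell$, let $\omega=0$. Otherwise, take $\omega$ from Lemma 11 with $\theta=1$, $\delta=1/2$ and $\sigma^2=1/b_*$. In the latter case, choosing $c_1\le1/(64M)$ ensures $\sigma^2\ge32\ell$.

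Define a signed measure on pairs $(a,b)$ by
$$\Xi=\varepsilon'sh^2\big[\lambda_{\rho b_0,\,h}\otimes\mathrm{Dirac}_0-\lambda_{Mh,\,2Mh}\otimes\omega\big].$$
Let $K=\lceil\int d|\Xi|\rceil$, so that $K\le Cs/r$. Under the null, draw $K$ independent pairs from $\Xi_-/K$, assigning the remaining probability to $(0,0)$. Under the alternative, use $\Xi_+/K$ in the same way. In both cases, add $b_0$ to every majority mean.

**The hypotheses hold.** A null cell has either $a\le\rho b_0$, or $a\le2Mh$ and $b\ge b_*$. In both cases, $a\le\rho b$.

Under the alternative, the number of cells with means $(h,b_0)$ is binomial with mean at least $\varepsilon's$. With probability tending to one, there are at least $\lceil\varepsilon s\rceil$ of them. That many such cells have precision $p$ and recall at least $\varepsilon$.

**The counts are close.** Adding $b_0$ only adds independent noise to the counts, so we may ignore it here. Put
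$$D=\sum_{j,k}\Big|\int\mathrm{poi}_j(a)\,\mathrm{poi}_k(b)\,d\Xi\Big|.$$
The remaining probabilities assigned to $(0,0)$ differ by $|\int d\Xi|/K\le D/K$. Thus the two laws of one cell are within $D/K$ in total variation, and the laws of all cells are within $D$.

By (9), the terms with $j\le1$ vanish, and those with $j\ge3$ total $O(sh^3)=O(s^{-1/5})$. If $\omega=0$, the terms with $j=2$ total at most $sh^2=c_1^2$. Otherwise, by (6), they total at most
$$Csh^2e^{-\sigma^2/32}\le Cc_1^2r^2s\,e^{-\ell}\le Cc_1^2.$$

**The totals.** Under either prior, $\mathbb E\mathsf a=\varepsilon'm(1+O(1/M)+o(1))$. Fix $M$ so that this is eventually at most $(1+\varepsilon')m/2$. The difference between the two means of $\mathsf a$, and both its variances, are $O(sh^2)=o(\sqrt m)$.

Since $\int b\,d\omega=0$, the two means of $\mathsf b$ agree. This common mean and both variances are at most $Cm/\rho=Cnq/\rho$.

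Lemma 12 therefore applies with arbitrarily small $\xi$, once $c_1$ and $q/r$ are small enough and $s$ is large enough. Hence $m^*\ge c_1\Lambda(r,s)/2$. ∎

## Appendix C: Learning and the Hölder Case

### C.1 Proof of Proposition 3

Choose one point in each of $K$ cells. Let the majority be uniform on all $K$ points, and let the minority be uniform on a random subset of size $s$. For large $K$, every such distribution lies in $\mathcal S(s,\varepsilon,p)$.

Suppose the sample contains $M$ minority examples. Given the data, each point without a minority example belongs to the subset with probability at most $s/K$. If $\bar f$ is the average of $\hat f$ over the $K$ points, then
$$\mathbb E[\mathrm{TP}\mid\text{data}]\le qM/s+q\bar f,\qquad\mathrm{FP}=(1-q)\bar f.$$
Substitute these into $F\le2\,\mathrm{TP}/(q+\mathrm{FP})$ and take expectations. The claimed bound holds on average over subsets, and hence for at least one. ∎

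### C.2 Proof of Corollary 5

**Upper bound.** Partition $[0,1]^d$ into cubes of side of order $L^{-1/\alpha}$, small enough that an $(\alpha,L)$-Hölder function varies by at most $1/8$ on each.

The condition $F(f)\ge t$ is equivalent to $\mathbb E[(\eta-t/2)f]\ge tq/2$. Thus $F^*\ge1/2$ implies $\mathbb E(\eta-1/4)_+\ge q/4$. The cubes meeting $\{\eta>1/4\}$ therefore have recall at least $1/4$, and $\eta\ge1/8$ throughout them. Each has minority mass at least $cL^{-d/\alpha}$, so there are at most $Cs$ of them. Theorem 4 applies.

**Lower bound.** Fix a Lipschitz probability density $\psi$ on the unit cube that vanishes on its boundary. Divide $[0,1]^d$ into $K'$ equal cubes, where $K'$ is of order $c_2L^{d/\alpha}$ for a small constant $c_2$.

Take the priors of Appendix B with $\varepsilon=p=0.9$, prevalence $2q$, sample size $n/2$, and
$$s'=\lfloor qK'/10\rfloor,\qquad r'=\frac r{2\|\psi\|_\infty}.$$
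They use at most $Cs'/r'\le K'$ cells. Each cell satisfies either $a_i\le2r'b_i$ or $a_i\le m/s'$, and the first condition always holds under the null.

Identify the cells with cubes. Within each cube, spread the majority uniformly and the minority according to a rescaled copy of $\psi$. Then mix the resulting distribution, in equal proportions, with a uniform distribution of majority examples. The prevalence is now $q$, the expected minority count is still $m$, and the covariate density is at least $1/2$. The new sample can be simulated from the old counts, so testing has not become easier.

The added majority mass on $s'$ cubes is at most $q/20$. Under the alternative, some classifier therefore has $\mathrm{TP}\ge0.9q$ and $\mathrm{FP}\le\mathrm{TP}/9+q/20$. This gives $F^*>1/2$.

On cube $i$, the odds $\eta/(1-\eta)$ equal a constant $o_i$ times $\psi$, evaluated in the cube's own coordinates. Under the null, $o_i\le2r'$, so $\eta\le r$. Under the alternative, $o_i\le\max\{2r',2qK'/s'\}\le C$. Since $\psi$ vanishes on the boundary, both $\eta/r$ under the null and $\eta$ under the alternative have $\alpha$-Hölder constant at most $CK'^{\alpha/d}$. This is at most $L$ for small $c_2$.

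Finally, $s'\asymp s$ and $r'\asymp r$, so $\Lambda(r',s')\asymp\Lambda(r,s)$. ∎
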